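\documentclass[letterpaper, 10pt]{article}
\usepackage{amsthm,amsmath,amsfonts}

\newcommand{\Undecided}{\textsc{Undecided}}
\newcommand{\Gal}{\mathsf{Gallager}}
\newcommand{\CG}{\mathsf{CliqueGallager}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{How much can a coloring carry?\\
The erasure capacity of Gallager's algorithm with many colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ben-Shimon and Vilenchik adapted Gallager's decoding algorithm to graph
coloring, treating a planted coloring as a single codeword. We ask how many
codewords such a code can have. Erase the color of every vertex independently
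with a fixed probability $p\in(0,1)$. We show that the largest rate at which
Gallager's algorithm reliably recovers proper $k$-colorings, over all graphs,
tends to
$$\frac{\ln(1/p)}{1+\ln(1/p)}$$
as $k\to\infty$. This is strictly less than the Shannon capacity $1-p$. The
upper bound holds for every graph and every set of its colorings, with no
restriction on the degrees or on the number of iterations. The rate is
approached by the sets of all proper colorings of certain bounded-degree
graphs. On the same graphs, a related message passing algorithm corrects random
errors that occur with probability $p$.
\end{abstract}

\section{Introduction and Results}

Let $G=(V,E)$ be a graph on $n$ vertices and let $[k]=\{1,\ldots,k\}$. A
\emph{proper $k$-coloring} of $G$ is a word $\varphi\in[k]^V$ in which adjacent
vertices have different symbols. The set $\cC(G)$ of these words is a code of
length $n$, and each of its checks says that two symbols differ.

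Gallager~\cite{Gal} introduced Low Density Parity Check (LDPC) codes together
with a message passing decoder. Ben-Shimon and Vilenchik~\cite{BV} carried this
decoder over to the coloring problem and related it to the algorithm of Alon
and Kahale~\cite{AK}. We call their version $\Gal$. They showed that on a
planted random graph of large constant average degree, $\Gal$ typically
restores most of the planted coloring from a slightly corrupted copy.

In that setting there is essentially one codeword, which the Alon--Kahale
algorithm finds from the graph alone. Thus almost no information is
transmitted. Removing edges creates more colorings, but it also removes the
checks that the decoder needs. This suggests the following question.
\begin{quote}
\emph{How many proper $k$-colorings can a graph have if $\Gal$ is to recover a
typical one after a fraction $p$ of the colors has been lost?}
\end{quote}

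\subsection{Our Contribution}

We answer this question for random erasures and a large number of colors. The
answer is $k^{(R(p)+o(1))n}$, where
$$L=\ln\frac1p,\qquad R(p)=\frac{L}{1+L}.$$
We keep this notation throughout.

For parity checks the corresponding answer is Shannon's bound: suitable LDPC
codes approach rate $1-p$ under iterative decoding~\cite{LMSS}. For colorings
there is a gap, since $R(p)<1-p$ for all $p\in(0,1)$. For example,
$R(1/2)\approx0.41$ and $R(0.01)\approx0.82$. As $p\to0$ the necessary
redundancy is of order $1/\ln(1/p)$, compared with $p$ for parity checks.

The main contribution is the upper bound. It concerns arbitrary graphs, so the
usual analysis of message passing on a tree is not available. We show instead
that the colorings which $\Gal$ can recover admit a short description.

\subsection{Colorings as Codes}

The \emph{rate} of a set $\cC\subseteq\cC(G)$ is $\frac1n\log_k|\cC|$. A
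coloring $\varphi$ is sent, and a receiver who knows $G$ obtains a word
$\alpha$. Under \emph{$p$-erasures}, each $\alpha_v$ is independently
$\Undecided$ with probability $p$, and otherwise equals $\varphi(v)$. Under
\emph{$p$-errors}, each $\alpha_v$ is independently a uniformly random color
other than $\varphi(v)$ with probability $p$, and otherwise equals
$\varphi(v)$.

Under erasures $\Gal$ takes a simple form, explained in
Section~\ref{sec:alg}: the received colors are kept, and an uncolored vertex
that sees $k-1$ colors on its neighbors takes the remaining one.

Let $R_k(p)$ be the supremum of all $R$ for which there are graphs $G_n$ on
$n\to\infty$ vertices, and sets $\cC_n\subseteq\cC(G_n)$ of rate at least $R$,
such that $\Gal$ recovers a uniformly random member of $\cC_n$ from
$p$-erasures whp.\footnote{An event holds whp (with high probability) if its
probability tends to $1$ as $n\to\infty$, all other parameters being fixed.}

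\subsection{Our Results}

\begin{thm}\label{thm:lower}
Fix $p\in(0,1)$, $\gamma>0$ and $k\geq k_0(p,\gamma)$. There are graphs $G_n$
on $n\to\infty$ vertices, each a union of $k$-cliques and of maximum degree
$O_{p,\gamma}(k\ln k)$, with the following properties.
\begin{enumerate}
\item $\cC(G_n)$ has rate at least $R(p)-\gamma$, and any two of its members
differ on $\Omega(n)$ vertices.
\item Whp $\Gal$ recovers a uniformly random member of $\cC(G_n)$ from
$p$-erasures in $O(\log n)$ iterations.
\item Whp the algorithm $\CG$ of Section~\ref{sec:clique} recovers a uniformly
random member of $\cC(G_n)$ from $p$-errors in $O(\log n)$ iterations.
\end{enumerate}
The constants in items 1--3 may depend on $p$, $\gamma$ and $k$.
\end{thm}

For the converse we ask very little of the decoder. Call
$\varphi\in\cC(G)$ \emph{$\varepsilon$-decodable} if, under $p$-erasures,
$\Gal$ ends with at most $\varepsilon n$ uncolored vertices with probability
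greater than $2e^{-n/k^2}$.

\begin{thm}\label{thm:upper}
For every $p\in(0,1)$ there is a constant $c=c(p)$ such that for all $k\geq3$
and $\varepsilon\geq0$, every graph on $n$ vertices has at most
$$k^{\left(R(p)+c\sqrt{\varepsilon+1/\ln k}\,\right)n}$$
$\varepsilon$-decodable proper $k$-colorings.
\end{thm}

If a random member of $\cC_n$ is recovered whp, then for large $n$ at least
half of the members are $0$-decodable. The two theorems therefore give the
following.

\begin{cor}
For every $p\in(0,1)$,
$\displaystyle\lim_{k\to\infty}R_k(p)=\frac{\ln(1/p)}{1+\ln(1/p)}$.
\end{cor}

\begin{rem}
Theorem~\ref{thm:upper} is about $\Gal$ and erasures. We do not claim that
$R(p)$ is an upper bound for other decoders, or that item 3 of
Theorem~\ref{thm:lower} is optimal.
\end{rem}

Here is an informal explanation of the formula. Partitioning the vertices into
$k$-cliques multiplies the number of colorings by about $e^{-n}$, so $r$ such
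partitions leave rate $1-r/\ln k$. Suppose that when $v$ is decoded, a fraction
$u$ of one of its cliques has not yet been treated. This clique then fails to
exclude a given wrong color with probability $pu$. If the values of $u$ are
spread evenly over $[0,1]$, then a wrong color survives all $r$ cliques with
probability about
$$\exp\Big(r\int_0^1\ln(pu)\,du\Big)=e^{-r(1+L)}.$$
This drops below $1/k$ at $r=\ln k/(1+L)$, where the rate is $R(p)$.

\medskip

The closest earlier work is on \emph{Sudoku codes}, whose codewords are the
colorings of a union of cliques. Atkins and Sayir~\cite{AS} derived density
evolution equations for regular Sudoku codes under erasures. Sayir and
Sarwar~\cite{SS} computed thresholds numerically for $k\leq8$, and reported an
estimate of the rate, due to Vontobel, which for large $k$ is about
$1-r/\ln k$. Their decoder is stronger than $\Gal$. Hence item 2 of
Theorem~\ref{thm:lower} applies to it, while Theorem~\ref{thm:upper} does not.
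Zhu~\cite{Zhu} studied a different coding question, namely how many pairwise
distant colorings an expander can have. We know of no earlier work that
determines the best decodable rate over all graphs.

The construction combines known tools. Its chain structure is \emph{spatial
coupling}~\cite{FZ,KRU}, which has been applied to constraint satisfaction
problems in~\cite{HMU} and to counting Sudoku solutions in~\cite{KM}. We use
density evolution~\cite{RU}, a final expansion argument~\cite{SiSp}, and the
comparison between planted and uniform solutions~\cite{AC}. The treatment of
errors follows the uncoloring step of~\cite{AK} and is close in spirit to
verification decoding~\cite{LM}. One step of the upper bound uses a fingerprint
argument in the style of Kleitman and Winston~\cite{KW}.

\subsection{Structure of Paper}

Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:random}
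defines a planted distribution and establishes its typical properties.
Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.
Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}, which can be read
right after Section~\ref{sec:forcing}. Section~\ref{sec:disc} lists some open
questions.

\section{The Decoding Algorithms}\label{sec:alg}

\subsection{$\Gal$ for Erasures}\label{sec:forcing}

We use the messages of~\cite{BV} with threshold $\tau=1$. As in Gallager's
original algorithm, a vertex with too little evidence sends its received value.
Thus $v$ initially sends $\alpha_v$ to all its neighbors. In each later
iteration, if the messages that reach $v$ from $N(v)\setminus\{u\}$ contain
$k-1$ distinct colors, then $v$ sends $u$ the remaining color. Otherwise it
sends $\alpha_v$. The output at $v$ is computed by the same rule from all of
$N(v)$. Under erasures every message is correct or $\Undecided$, so no vertex
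ever receives all $k$ colors.

Let $T_0=T$ be the set of unerased vertices. Obtain $T_{t+1}$ from $T_t$ by
adding every vertex whose neighbors in $T_t$ carry $k-1$ colors. Then $T_t$ is
exactly the set of vertices whose output is a color after $t$ iterations.
Indeed, by induction only vertices of $T_t$ send or output a color at time $t$.
Conversely, suppose that $v$ enters at time $t\geq1$. By induction its
neighbors in $T_{t-1}$ send it their colors from time $t-1$ on. So from time
$t$ on, $v$ outputs its color and sends it to all neighbors outside $T_{t-1}$.

\subsection{Messages on Cliques}\label{sec:clique}

Suppose that $G$ is given as a union of a family of $k$-cliques. For a clique
$C$ of the family and $v\in C$ we keep a message $m(v,C)$, which is a color or
$\Undecided$. A clique $D\ni v$ \emph{shows} the color $b$ to $v$ if
$m(u,D)=b$ for some $u\in D\setminus\{v\}$. The algorithm for errors is given
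in Figure~\ref{fig:alg}. All updates are parallel, and a tie results in
$\Undecided$. The parameters $M$ and $t_n$ are chosen in
Sections~\ref{sec:random} and~\ref{sec:lower}.

\begin{figure}[ht]
\framebox[.97\textwidth]{\parbox{.9\textwidth}{
$\CG(\alpha)$:
\begin{enumerate}
\item \emph{Uncoloring.} Set $m_0(v,C)=\alpha_v$ if less than a fraction
$1-\frac{1+p}{2}e^{-p}$ of the cliques $D\neq C$ at $v$ contain a vertex
$u\neq v$ with $\alpha_u=\alpha_v$. Otherwise set $m_0(v,C)=\Undecided$.
\item \emph{Completion.} Repeat $M$ times. If $m_0(v,C)$ is a color, send it
again. Otherwise, if exactly one color is shown to $v$ by no clique $D\neq C$,
send that color. Otherwise send $\Undecided$.
\item \emph{Minority messages.} Repeat $t_n$ times. Let $m(v,C)$ be the color
shown to $v$ by the fewest cliques $D\neq C$.
\item \emph{Recoloring.} Give each vertex the value of its message to its first
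clique. Repeat $\lceil\log_2n\rceil+1$ times. Give $v$ the color that appears
in $D\setminus\{v\}$ for the fewest cliques $D\ni v$.
\end{enumerate}}}
\caption{The algorithm for $p$-errors}\label{fig:alg}
\end{figure}

\section{Properties of a Random Chain of Cliques}\label{sec:random}

Fix $p$ and $\gamma$. For a positive integer $w$ put
$\sigma=L+\frac1w\ln(w^w/w!)$. Then $\sigma\leq1+L$, and $\sigma\to1+L$ as
$w\to\infty$. Choose $w$, $\xi\in(0,1)$ and an integer $M\geq w$, all
independent of $k$, so that
$$\frac{1+\xi}{\sigma}+\frac{2w}{LM}\leq\frac1{1+L}+\frac\gamma2 .$$
Let $k$ be large and set
$$s=1+\Big\lceil\frac{(1+\xi)\ln k}{w\sigma}\Big\rceil,\qquad
s'=1+\Big\lceil\frac{2\ln k}{L}\Big\rceil .$$

The vertex set consists of \emph{layers} $V_1,\ldots,V_M$ of size $n/M$ each,
where $kM$ divides $n$. Put $I_j=V_j\cup\cdots\cup V_{\min(j+w-1,M)}$. The list
of \emph{windows} consists of $s$ copies of each of $I_1,\ldots,I_M$, and $s'$
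further copies of $I_1$. Different copies count as different windows. Every
vertex lies in at least $r_-=\ln k/(1+L)$ and at most $r_+=ws+s'=O(\ln k)$
windows. A coloring is \emph{balanced} if within each layer all colors appear
equally often.

\begin{defn}
A \textbf{system} $\cP$ consists of a partition of every window into sets of
size $k$, called its cliques. The graph $G(\cP)$ joins two vertices if they
share a clique. In the \textbf{planted distribution} we choose a uniformly
random balanced coloring $\Phi$, and then a uniformly random system $\cP$ for
which $\Phi$ is proper.
\end{defn}

Cliques of different windows are regarded as distinct. The maximum degree of
$G(\cP)$ is at most $kr_+$. Given $\Phi$, the system can be generated as
follows. In a window of size $km$, give the vertices of each color the labels
$1,\ldots,m$ by a uniformly random bijection, independently over colors and
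windows. Vertices with the same label form a clique.

The first property is that there are many colorings and that the planted one is
typical.

\begin{prop}\label{prop:rate}
Given $\cP$, the coloring $\Phi$ is uniform on $\cC(G(\cP))$. Moreover, whp
$\cC(G(\cP))$ has rate at least $R(p)-\gamma$.
\end{prop}
\begin{proof}
In a proper coloring of $G(\cP)$, all colors appear equally often in each
$I_j$. By downward induction on $j$, the same holds in each $V_j$. So every
proper coloring is balanced. Every balanced coloring is proper for the same
number of systems. Hence $(\Phi,\cP)$ is uniform over all pairs of a system and
a proper coloring of its graph, which gives the first claim.

It also follows that the probability of $\cP$ is proportional to
$|\cC(G(\cP))|$. Let $\bar z$ be the average of this number over all systems.
Then $|\cC(G(\cP))|\geq\bar z/n$ with probability at least $1-1/n$.

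There are $k^{n-o(n)}$ balanced colorings. A uniformly random partition of a
window of size $km$ respects a given one with probability
$$\frac{(m!)^k(k!)^m}{(km)!}\geq\Big(\frac{k!}{k^k}\Big)^m\geq e^{-km}.$$
The sizes of the windows add up to at most $n(ws+s'w/M)$. Therefore
$$\frac1n\log_k\bar z\geq1-\frac{ws+s'w/M}{\ln k}-o(1)
\geq R(p)-\frac\gamma2-\frac{2w+2}{\ln k}-o(1),$$
which suffices for large $k$.
\end{proof}

The second property is expansion. For $W\subseteq V$, let $\partial W$ be the
set of vertices $v$ at least half of whose cliques meet $W\setminus\{v\}$.

\begin{prop}\label{prop:expand}
There is $\delta=\delta(p,\gamma,k)>0$ such that whp every $W$ with
$|W|\leq\delta n$ satisfies $|\partial W|\leq|W|/2$.
\end{prop}
\begin{proof}
Suppose that $W$ violates the claim. Choose $W'\subseteq\partial W$ of size
$\lfloor|W|/2\rfloor+1$, and put $B=W\cup W'$ and $\ell=|B|$. Then
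$\ell\leq3|W'|$ and $\ell\leq2\delta n$. The cliques that meet $B$ at least
twice have at least $r_-|W'|/2$ incidences with $B$. For large $k$ we have
$r_-\geq24$, and so
$$\sum_{C:\,C\cap B\neq\emptyset}(|C\cap B|-1)\geq r_-|W'|/4\geq2\ell .$$

Now fix any set $B$ of size $\ell\leq2\delta n$, and reveal its at most
$r_+\ell$ labels one at a time. The last display requires that at least $2\ell$
of them repeat an earlier label from the same window. Every window has at least
$n/(kM)$ labels. For small $\delta$, each repetition therefore has conditional
probability at most $2kM\ell/n$. The probability of a violation is at most
$$\sum_{1\leq\ell\leq2\delta n}\binom n\ell2^{r_+\ell}
\Big(\frac{2kM\ell}{n}\Big)^{2\ell}
\leq\sum_{1\leq\ell\leq2\delta n}
\Big(e\,2^{r_+}(2kM)^2\,\frac\ell n\Big)^\ell,$$
which is $o(1)$ if $\delta$ is small enough.
\end{proof}

Finally, we describe the local structure. Explore the vertex--clique incidence
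graph to a fixed depth from a given vertex. Only boundedly many vertices are
exposed, so the result is within total variation distance $o(1)$ of the
following random tree. Every vertex has one clique for each window containing
it. A clique entered from $v$ has one new vertex of each color other than
$\Phi(v)$. The layers of these new vertices are independent and uniform among
the layers of the window.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We first follow the clique messages on the random tree, and then remove the
remaining mistakes by expansion.

The two channels are treated together. Under errors, $m_t$ denotes the messages
of $\CG$ after $t$ iterations of steps 2 and 3. Under erasures, we set
$m_0(v,C)=\alpha_v$ and apply the rule of step 2 indefinitely. In this case no
message is a wrong color, and by induction $m_t(v,C)=\Phi(v)$ implies
$v\in T_t$.

On the tree, $m_t(v,C)$ depends only on the branch at $v$ that avoids $C$. Let
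$q_t(i)$ be the probability that $m_t(v,C)\neq\Phi(v)$ for $v\in V_i$,
maximized over the window of $C$. Let $e_t$ be the probability that $m_t(v,C)$
is a wrong color, maximized over the layer and the window. Neither probability
depends on $\Phi(v)$.

By symmetry, a wrong message is uniform among the $k-1$ wrong colors. Summing
over the $k-1$ other members of a clique, we obtain
\begin{equation}\label{eq:show}
\Pr[\text{a given clique shows $\Phi(v)$ to $v$ at time $t$}]\leq e_t .
\end{equation}

\begin{prop}\label{prop:start}
There is $a=a(p)>0$ such that for large $k$, under either channel,
$e_0\leq k^{-a}$ and $q_0(i)\leq p+k^{-a}$ for all $i$.
\end{prop}
\begin{proof}
Under erasures $e_0=0$ and $q_0(i)=p$. Under errors, condition on $\alpha_v$.
The cliques $D\neq C$ contain another vertex with received color $\alpha_v$
independently. Each does so with probability
$$1-\Big(1-\frac p{k-1}\Big)^{k-1}\ \text{ if }\alpha_v=\Phi(v),\qquad
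1-p\Big(1-\frac p{k-1}\Big)^{k-2}\ \text{ otherwise}.$$
As $k\to\infty$ these tend to $1-e^{-p}$ and $1-pe^{-p}$. The threshold in
step 1 is the midpoint of the two limits, and there are at least $r_--1$
trials. By Hoeffding's inequality, step 1 drops a correct color or keeps a
wrong one with probability at most $k^{-a}$.
\end{proof}

Next we show that decoding advances by at least one layer per iteration.

\begin{prop}\label{prop:wave}
Let $\beta=\min(a,\xi)/2$ and let $k$ be large. Then $q_t(i)\leq k^{-\beta}$
whenever $1\leq i\leq t\leq M$.
\end{prop}
\begin{proof}
Let $t<M$. A wrong color is sent in step 2 only if $m_0(v,C)$ is a wrong color
or $\Phi(v)$ is shown to $v$. By~(\ref{eq:show}), $e_{t+1}\leq e_0+r_+e_t$.
Since $M$ does not depend on $k$, it follows that
\begin{equation}\label{eq:wrong}
e_0+r_+e_t\leq(1+r_+)^Mk^{-a}\leq\tfrac12k^{-\beta}.
\end{equation}
A correct initial message is kept, so $q_t(i)\leq p+k^{-a}$ for all $i$.

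Let $\bar q_t(D)$ be the average of $q_t$ over the layers in the window of $D$.
If a color $b\neq\Phi(v)$ is shown by no clique $D\neq C$, then in each such
clique the vertex of color $b$ fails to send its color. These events are
independent. Hence
\begin{equation}\label{eq:DE}
\Pr[m_{t+1}(v,C)\neq\Phi(v)]\leq e_0+r_+e_t+k\prod_{D\ni v,\,D\neq C}\bar q_t(D).
\end{equation}

We argue by induction on $t$, the case $t=0$ being empty. Let $v\in V_i$ with
$i\leq t+1$. If $i\leq w$, then the extra copies of $I_1$ bound the product by
$(p+k^{-a})^{s'-1}\leq2k^{-2}$.

If $i>w$, then $v$ lies in $I_{i-j}$ for $j=0,\ldots,w-1$. This window has at
most $w$ layers, and $j$ of them precede $V_i$. By the induction hypothesis,
its cliques satisfy
$$\bar q_t(D)\leq k^{-\beta}+(p+k^{-a})\frac{w-j}{w}
=\big(1+O(k^{-\beta})\big)\,p\,\frac{w-j}{w}.$$
For each $j$ there are at least $s-1$ such cliques $D\neq C$ at $v$. Since
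$ws=O(\ln k)$, the product is at most
$$2\Big(\frac{p^w\,w!}{w^w}\Big)^{s-1}=2e^{-\sigma w(s-1)}\leq2k^{-1-\xi}.$$
In both cases (\ref{eq:wrong}) and (\ref{eq:DE}) give
$q_{t+1}(i)\leq\frac12k^{-\beta}+2k^{-\xi}\leq k^{-\beta}$.
\end{proof}

\begin{prop}\label{prop:zero}
For every large fixed $k$, under either channel, $q_t:=\max_iq_t(i)$ tends to
$0$ as $t\to\infty$.
\end{prop}
\begin{proof}
We know that $q_M\leq k^{-\beta}$. Suppose that $t\geq M$ and
$q_t\leq k^{-\beta}$. Let $h\geq r_--1$ be the number of cliques $D\neq C$ at
$v$. Under erasures, (\ref{eq:DE}) continues to hold and bounds the probability
of failure by $kq_t^h$.

Under errors, fix $b\neq\Phi(v)$, and call $D$ \emph{misleading} if it shows
$\Phi(v)$ or does not show $b$. The cliques are misleading independently, each
with probability at most $2q_t$. If for every $b$ fewer than half of them are
misleading, then step 3 sends $\Phi(v)$. So the probability of failure is at
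most $k2^h(2q_t)^{h/2}$.

For large $k$ both bounds are at most $q_t^{h/4-1/\beta}\leq q_t^2$. Thus
$q_{t+1}\leq q_t^2$.
\end{proof}

We now return to the finite graph. For each fixed $t$, a given message $m_t$
differs from the planted color with probability at most $q_t+o(1)$. Let
$t_n\leq\log n$ tend to infinity slowly enough. By
Proposition~\ref{prop:zero} and Markov's inequality, whp at most $\delta n$
vertices lack their planted color after $M+t_n$ iterations of $\Gal$. The same
holds at the start of step 4 of $\CG$.

Let $W$ be the current set of such vertices, and let $v\notin\partial W$. In
more than half of the cliques at $v$, all the other vertices have their planted
colors. So $v$ has its planted color after the next iteration of either
algorithm. By Proposition~\ref{prop:expand}, whp the size of $W$ at least
halves in every iteration, and $W$ is empty after $\lceil\log_2n\rceil+1$
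iterations.

Next, let $W\neq\emptyset$ be the set on which two proper colorings differ. No
clique meets $W$ in exactly one vertex. Hence $W\subseteq\partial W$, and
Proposition~\ref{prop:expand} gives $|W|>\delta n$.

Both algorithms fail with probability $o(1)$ under the planted distribution. By
Markov's inequality, whp their failure probabilities given $\cP$ are $o(1)$ as
well. Choose such a system that also satisfies the conclusions of
Propositions~\ref{prop:rate} and~\ref{prop:expand}, and set $G_n=G(\cP)$. Since
$\Phi$ is uniform on $\cC(G_n)$ given $\cP$, Theorem~\ref{thm:lower} follows.
\qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $G$ be any graph on $V=\{1,\ldots,n\}$, and put
$\eta=\varepsilon+1/\ln k$. Implied constants in this section depend only on
$p$. By enlarging $c$ we may assume that $k$ is large and $\eta<1$. We may also
assume that an $\varepsilon$-decodable coloring exists. This forces
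$2e^{-n/k^2}<1$, and so $n\geq k$. Set
$$K=4\ln k,\qquad K'=2K\ln k,\qquad \Delta=\frac{k\ln k}{L}.$$

\begin{defn}
Fix $\varphi\in\cC(G)$, and let $d_b(v)$ be the number of neighbors of $v$ with
color $b$.
\begin{itemize}
\item A color $b$ is \textbf{rare} at $v$ if $p^{d_b(v)}\geq1/k$. A
\textbf{witness} of $v$ is a neighbor whose color is rare at $v$.
\item For $A\subseteq V$, the \textbf{list} $\Lambda_A(v)$ is the set of colors
that do not appear on $N(v)\cap A$. Its \textbf{weight} is
$$\mu_A(v)=\sum_{b\in\Lambda_A(v),\ b\text{ rare at }v}p^{d_b(v)}.$$
\end{itemize}
\end{defn}

Note that $p^{d_b(v)}$ is the probability that all neighbors of color $b$ are
erased. Every vertex has at most $\Delta$ witnesses. The color $\varphi(v)$ is
always in the list and contributes $1$ to the weight. Lists and weights can
only decrease as $A$ grows. Finally,
\begin{equation}\label{eq:full}
\sum_{b\in\Lambda_A(v)}p^{d_b(v)}\leq\mu_A(v)+1 .
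\end{equation}

The proof has three steps. First, a decodable coloring has an ordering of the
vertices along which most weights are small. Second, a similar ordering can be
followed with little advice by someone who learns the colors one at a time.
Third, along such an ordering a small random sample of the colors removes a
definite fraction of the entropy. The sample carries little information, and
this bounds the entropy.

\subsection{An Ordering with Small Weights}

\begin{prop}\label{prop:order}
If $\varphi$ is $\varepsilon$-decodable, then there are a linear order $\prec$
on $V$ and a set $S$ of $O(\eta n)$ vertices such that
$\mu_{\{u:\,u\prec v\}}(v)\leq K$ for all $v\notin S$.
\end{prop}
\begin{proof}
Let $T$ be the random set of unerased vertices, and let $U$ be the number of
vertices that $\Gal$ leaves uncolored. Given $A$, call $v$ \emph{lucky} if
every color of $\Lambda_A(v)\setminus\{\varphi(v)\}$ appears on $N(v)\cap T$.
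Start from $A=\emptyset$ and repeatedly apply the first of the following rules
that is possible.
\begin{itemize}
\item[(a)] Append to $A$ the smallest $v\notin A$ with $\mu_A(v)\leq K$.
\item[(b)] Take the smallest lucky $v\notin A$ and record the pair
$(v,|\Lambda_A(v)|)$. Append $v$ to $A$, followed by its witnesses outside $A$
in increasing order.
\item[(c)] Stop.
\end{itemize}
Let $F$ be the set of recorded pairs and let $A^*$ be the final set. Order the
vertices as they were appended, with $V\setminus A^*$ last. Let $S$ consist of
the vertices that were not appended by rule (a). The weight condition then
holds, and
\begin{equation}\label{eq:S}
|S|\leq(\Delta+1)|F|+|V\setminus A^*| .
\end{equation}
It remains to find one outcome of $T$ for which this is small.

We claim that the unordered set $F$ determines the whole run, without knowledge
of $T$. Rule (a) does not involve $T$. When it does not apply, consider the
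pairs $(v,\lambda)\in F$ with $v\notin A$ and $|\Lambda_A(v)|=\lambda$. Such a
pair is recorded now or later. Since lists only shrink, $v$ already has the
list that it has when it is recorded, and so $v$ is already lucky. On the other
hand, the vertex chosen by rule (b) belongs to such a pair. Thus the run
chooses the smallest of these vertices, and stops if there is none. This proves
the claim.

Fix a possible value $f$ of $F$, and with it the run and its final set $A^*_f$.
Consider a vertex $v$ chosen by rule (b), and a color $b\neq\varphi(v)$ that is
rare at $v$ and in its list at that moment. The set
$N(v)\cap\varphi^{-1}(b)$ is disjoint from $A$ before this step and contained
in $A$ after it. Hence all these sets are pairwise disjoint subsets of $A^*_f$.

Let $\mathcal E_f$ be the event that each of these sets meets $T$. Then $F=f$
implies $\mathcal E_f$. Rule (b) is applied only when $\mu_A(v)>K$, so
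$$\Pr[\mathcal E_f]=\prod_{v,b}\big(1-p^{d_b(v)}\big)\leq e^{-(K-1)|f|}.$$
Each vertex occurs in at most one pair of $f$. Therefore
\begin{equation}\label{eq:mgf}
\E e^{|F|}\leq\sum_fe^{|f|}\Pr[\mathcal E_f]\leq(1+ke^{2-K})^n\leq e^{n/k^2}.
\end{equation}

When the run stops, no vertex outside $A^*$ is lucky. Each such vertex thus has
at least two colors that are absent from its neighbors in $A^*\cup T$. So
$\Gal$ never colors a vertex outside $A^*\cup T$, and
$U\geq|V\setminus(A^*\cup T)|$. The event $\mathcal E_f$ depends only on
$T\cap A^*_f$, and $1-p+p/e\leq e^{-p/2}$. It follows that
\begin{align*}
\E\exp\Big(\frac p2|V\setminus A^*|-U\Big)
&\leq\sum_f\Pr[\mathcal E_f]\,
\Big(e^{p/2}\big(1-p+p/e\big)\Big)^{|V\setminus A^*_f|}\\
&\leq\sum_f\Pr[\mathcal E_f]\leq e^{n/k^2}.
\end{align*}

Apply Markov's inequality to this bound and to~(\ref{eq:mgf}). With probability
at least $1-2e^{-n/k^2}$,
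$$|F|\leq\frac{2n}{k^2}\qquad\text{and}\qquad
\frac p2|V\setminus A^*|\leq U+\frac{2n}{k^2}.$$
Since $\varphi$ is $\varepsilon$-decodable, some outcome of $T$ satisfies these
inequalities together with $U\leq\varepsilon n$. For this outcome
(\ref{eq:S}) gives $|S|=O((\varepsilon+\ln k/k)n)=O(\eta n)$.
\end{proof}

\subsection{Following an Ordering with Little Advice}

The order $\prec$ depends on $\varphi$, and describing it might cost as much as
describing $\varphi$. To avoid this cost we reveal a few whole color classes
and use them to schedule the other vertices.

\begin{prop}\label{prop:advice}
One can assign to every $\varepsilon$-decodable $\varphi$ an advice string $Y$,
a set $A_0\subseteq V$, and an enumeration $v_1,\ldots,v_m$ of
$V\setminus A_0$, so that the following hold.
\begin{enumerate}
\item $Y$ takes at most $k^{O(\eta n)}$ values.
\item $Y$ determines $A_0$ and the colors on $A_0$.
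\item $Y$ and $\varphi(v_1),\ldots,\varphi(v_{i-1})$ determine $v_i$.
\item $\mu_{A_{i-1}}(v_i)\leq K'$ for all $i$, where
$A_i=A_0\cup\{v_1,\ldots,v_i\}$.
\end{enumerate}
\end{prop}
\begin{proof}
Take $\prec$ and $S$ from Proposition~\ref{prop:order}. By a \emph{prefix} we
mean an initial segment of $\prec$, possibly empty.

\medskip\noindent\emph{Sampling colors.}
Let $Q\subseteq[k]$ contain each color independently with probability
$1/\ln k$, and put $V_Q=\varphi^{-1}(Q)$. Let $\mu^Q_A(v)$ be the part of the
sum $\mu_A(v)$ that comes from the colors in $Q$. Call $v$ \emph{misjudged} if
some prefix $B$ satisfies $\mu_B(v)>K'$ and $\mu^Q_B(v)\leq K$.

By monotonicity it suffices to test the longest prefix $B$ with $\mu_B(v)>K'$,
if there is one. This prefix does not depend on $Q$. The variable $\mu^Q_B(v)$
is a sum of independent terms in $[0,1]$, so its variance is at most its mean,
and its mean exceeds $2K$. By Chebyshev's inequality, $v$ is misjudged with
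probability at most $2/K$. We can therefore fix $Q$ so that $|V_Q|$ and the
number of misjudged vertices add up to at most $2n/\ln k$. Let $A_0$ consist of
$S$, $V_Q$ and the misjudged vertices. Then $|A_0|=O(\eta n)$.

\medskip\noindent\emph{Forming groups.}
For $v\notin A_0$, let $B(v)$ be the shortest prefix with
$\mu^Q_{B(v)}(v)\leq K$. Since $v\notin S$ and $v$ is not misjudged, this
prefix exists and
\begin{equation}\label{eq:prefix}
v\notin B(v),\qquad \mu_{B(v)}(v)\leq K'.
\end{equation}
If $B(v)$ is nonempty, then its last element is a witness of $v$ that lies in
$V_Q$. We call this element the \emph{trigger} of $v$. Partition
$V\setminus A_0$ into \emph{groups} according to $B(v)$. Equivalently, vertices
are grouped by their trigger, and those without a trigger form one group. There
are at most $|V_Q|+1$ groups.

\medskip\noindent\emph{The enumeration.}
Start from $A=A_0$. Call a group \emph{ready} if $\mu_A(v)\leq K'$ for all its
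members. At each stage, among the ready groups not yet in $A$, take the one
containing the smallest vertex, and append its members in increasing order.

This process does not get stuck. Indeed, consider the remaining group with the
shortest prefix $B$. If $u\in B\setminus A_0$, then $B(u)$ is strictly shorter
than $B$ by~(\ref{eq:prefix}), so $u$ has already been appended. Thus
$B\subseteq A$, and the group is ready by~(\ref{eq:prefix}). We obtain an
enumeration that satisfies item 4.

\medskip\noindent\emph{The advice.}
The string $Y$ has three parts. We bound the number of values of each part
given the preceding ones.

The first part consists of $Q$, $A_0$ and the colors on $A_0$. It has at most
$2^{k+n}k^{O(\eta n)}$ values and gives item 2. Since $V_Q\subseteq A_0$, it
determines $V_Q$, the numbers $d_b(v)$ for all $b\in Q$ and all $v$, and the
witnesses of each vertex in $V_Q$.

Let $H$ be the graph on $V_Q$ in which two vertices are adjacent if they are
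witnesses of a common vertex. This graph is determined by the first part, and
its degrees add up to at most $n\Delta^2$. The second part is the acyclic
orientation of $H$ induced by $\prec$. An acyclic orientation is determined by
its in-degrees, as one sees by repeatedly deleting a source. Using
$1+y\leq\Delta^2e^{y/\Delta^2}$, the number of values is at most
$$\prod_{u\in V_Q}(1+\deg_Hu)\leq\Delta^{2|V_Q|}e^n=e^{O(n)}.$$
The weight $\mu^Q_B(v)$ depends on $B$ only through the witnesses of $v$ in
$B\cap V_Q$, and we now know the relative order of all its witnesses in $V_Q$.
So the first two parts determine the triggers, and hence the groups.

The third part gives, for each group $\Gamma$, a member $v_\Gamma$ and a number
$\lambda_\Gamma\in[k]$. If $\Gamma$ is ready from the start, take any member
and $\lambda_\Gamma=k$. Otherwise consider the first stage at which $\Gamma$ is
ready. Let $v_\Gamma$ be a member whose weight exceeded $K'$ at the preceding
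stage, and let $\lambda_\Gamma$ be the current size of its list. This list has
just become strictly smaller. So in both cases, at every stage,
$$\Gamma\text{ is ready}\quad\Longleftrightarrow\quad
|\Lambda_A(v_\Gamma)|\leq\lambda_\Gamma .$$
The condition on the right can be tested from the colors on $A$, which gives
item 3. The number of values of this part is at most
$\prod_\Gamma k|\Gamma|\leq k^{|V_Q|+1}2^n=e^{O(n)}$.

Since $k\leq n$ and $e^n\leq k^{\eta n}$, item 1 follows.
\end{proof}

\subsection{The Entropy Bound}

From now on let $\Phi$ be a uniformly random $\varepsilon$-decodable coloring,
and let $Y$ be its advice. We write $\mathbf H$ for entropy with natural
logarithms. Fix $\theta\in(0,1)$. Let $T'$ contain each vertex independently
with probability $1-p^\theta$, independently of $\Phi$. Let $Z$ consist of $T'$
and the colors on $T'$.

\begin{prop}\label{prop:entropy}
$\mathbf H(\Phi\mid Y,Z)\leq p^\theta(1-\theta)\,\mathbf H(\Phi\mid Y)
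+\theta n\ln(K'+1)$.
\end{prop}
\begin{proof}
Condition on values of $Y$ and of $\Phi(v_1),\ldots,\Phi(v_{i-1})$. This fixes
$v=v_i$, the set $A=A_{i-1}$ and the list $\Lambda_A(v)$, and leaves $T'$
independent of $\Phi$. Let $\pi$ be the conditional law of $\Phi(v)$. It is
supported on $\Lambda_A(v)$.

If $v\in T'$, then $Z$ reveals $\Phi(v)$. Otherwise, which happens with
probability $p^\theta$, consider the distribution
$$\nu(b)=\frac{\pi(b)^{1-\theta}}{J}\quad(b\in\Lambda_{T'}(v)),\qquad
\text{where }J=\sum_{b\in\Lambda_{T'}(v)}\pi(b)^{1-\theta}.$$
It is determined by $Z$, and it gives positive mass to $\Phi(v)$.

Given $\Phi$ and $v\notin T'$, a color $b$ lies in $\Lambda_{T'}(v)$ with
probability $p^{\theta d_b(v)}$. By H\"older's inequality, (\ref{eq:full}) and
item 4 of Proposition~\ref{prop:advice},
\begin{align*}
\E[J\mid\Phi,\,v\notin T']
&=\sum_{b\in\Lambda_A(v)}\pi(b)^{1-\theta}p^{\theta d_b(v)}\\
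&\leq\Big(\sum_{b\in\Lambda_A(v)}p^{d_b(v)}\Big)^\theta\leq(K'+1)^\theta .
\end{align*}
Entropy is at most cross-entropy. Together with Jensen's inequality this gives,
under our conditioning,
\begin{align*}
\mathbf H(\Phi(v)\mid Z)
&\leq p^\theta\,\E\big[-\ln\nu(\Phi(v))\bigm|v\notin T'\big]\\
&\leq p^\theta(1-\theta)\,\mathbf H(\pi)+\theta\ln(K'+1).
\end{align*}
Given $Y$, the sequence $\Phi(v_1),\ldots,\Phi(v_m)$ and the coloring $\Phi$
determine each other. Average the last inequality over the earlier colors, sum
over $i$, and average over $Y$. The chain rule, applied on both sides, gives
the proposition.
\end{proof}

Write $\mathbf H(\Phi)=\rho\,n\ln k$, so that there are $k^{\rho n}$
$\varepsilon$-decodable colorings. Since $T'$ is independent of $\Phi$, the
mutual information between $\Phi$ and $Z$ is at most $\E|T'|\ln k$. Hence
$$\mathbf H(\Phi)\leq(1-p^\theta)\,n\ln k+\mathbf H(Y)+\mathbf H(\Phi\mid Y,Z).$$
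By Propositions~\ref{prop:advice} and~\ref{prop:entropy}, and because
$\mathbf H(\Phi\mid Y)\leq\mathbf H(\Phi)$,
$$\rho\,\big(1-p^\theta+\theta p^\theta\big)
\leq1-p^\theta+O(\eta)+\theta\,\frac{\ln(K'+1)}{\ln k}.$$
The coefficient of $\rho$ is at least $\theta$. Put
$L_\theta=(e^{\theta L}-1)/\theta=L+O(\theta)$. Dividing by the coefficient, we
get
$$\rho\leq\frac{L_\theta}{1+L_\theta}+O\Big(\frac\eta\theta\Big)
+\frac{\ln(K'+1)}{\ln k}
=R(p)+O\Big(\theta+\frac\eta\theta+\frac{\ln\ln k}{\ln k}\Big).$$
The choice $\theta=\sqrt\eta$ gives $\rho\leq R(p)+O(\sqrt\eta)$, which is
Theorem~\ref{thm:upper}. \qed

\section{Discussion}\label{sec:disc}

The analogy of~\cite{BV} between coloring and decoding extends to codes of high
rate, but under $\Gal$ it stops short of Shannon's bound. We do not know
whether the loss comes from the decoder or from the constraints. Suppose that
the code is all of $\cC(G)$ and that the receiver has unlimited computing
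power. Can the rate exceed $R(p)$ by a constant for large $k$? The restriction
to all of $\cC(G)$ matters, since every code is a set of colorings of the empty
graph. The same question can be asked for the Sudoku decoder of~\cite{AS}.

\medskip

Our bounds meet only as $k\to\infty$, and the value of $R_3(p)$ is open.
Theorem~\ref{thm:lower} also provides no efficient encoder. It would be
interesting to have an explicit family of graphs with rate close to $R(p)$
whose colorings can be both generated and decoded efficiently.

\end{document}
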